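\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Wide Networks Converge to Deep Neural Collapse\\ from Random Initialization, Even When It Is Suboptimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural collapse (DNC) is in general not the global optimum of the deep unconstrained feature model (UFM), because weight decay favors solutions of lower rank. In experiments, wide models find it anyway. We prove that they do, for cross-entropy loss with small weight decay, any depth, any number of classes, and independent Gaussian initialization of any fixed scale. With linear layers, gradient descent converges to exact DNC with probability tending to one as the width grows. With ReLU layers and one feature vector per class, gradient descent with arbitrarily small gradient noise reaches orthogonal DNC in every layer, to any prescribed accuracy, in a number of steps independent of the width. It stays there for exponentially many steps, and forever if the noise is switched off. With several samples per class, we show that within-class variability in the ReLU model obeys a bound that decays geometrically across layers. The mechanism is symmetry: low-rank solutions must treat some pairs of classes differently from others, and a wide network settles before it can do so.
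\end{abstract}

\section{Introduction}

In a well-trained classifier, the last-layer features of each class concentrate at a point, and these points form a regular simplex \cite{papyan}. This is neural collapse (NC). Its occurrence in several consecutive layers \cite{hesu,rangamani} is called deep neural collapse (DNC). The usual explanation is optimality: in the unconstrained feature model (UFM) \cite{mixon,fang}, where features are free variables, NC is the global minimum and there are no other local minima \cite{zhu}.

That explanation fails for deep models. S\'uken\'ik et al.\ \cite{sukenik} showed that low-rank solutions beat DNC in the deep ReLU UFM with squared loss. Garrod and Keating \cite{gk} proved corresponding results for cross-entropy (CE) loss. Both papers nevertheless observe that training finds DNC more often as the width grows. Garrod and Keating propose a heuristic explanation based on the dimensions of the competing solution sets, and leave a proof open.

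A proof has to follow training from initialization to its end. The landscape has competing minima, the features move far from their initial values, and the target is not the global minimum, so a global optimality argument cannot identify it. We carry out this analysis. Specifically:

\begin{itemize}
\item For the deep linear UFM of \cite{gk}, we prove that gradient descent from Gaussian initialization converges to exact DNC with probability tending to one as the width grows (Theorem 1).
\item For the deep ReLU UFM with rectified features and one feature vector per class, we prove that gradient descent with arbitrarily small noise reaches orthogonal DNC in every layer and remains there (Theorem 2). This is our main result. It makes no assumption on the trajectory, and it covers cases where the limit is provably not a global minimum (Proposition 1).
\item For the ReLU model with several samples per class, we bound the within-class share of the variance by a quantity that decays geometrically across layers (Theorem 3).
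\item To obtain these results, we prove a descent principle for ReLU backpropagation that is uniform in both width and time (Lemmas 2--5).
\end{itemize}

\subsection{Related work}

\textbf{Neural collapse}: DNC is optimal in several restricted deep models \cite{tirer,dang,sukenik23}, but not in general \cite{sukenik,gk}. In the linear CE model its Hessian is positive semi-definite for small weight decay \cite{gk}. The closest work to ours is by Garrod, Keating and Thrampoulidis \cite{gkt26}, who study the linear model without regularization. They show that DNC is a local optimum of the margin problem, and that concentration at large width drives the \emph{early} dynamics toward NC. The idea that width acts through concentration appears there; we determine where training ends, and we treat ReLU layers. Convergence to last-layer collapse is known for a single layer under Hadamard initialization \cite{gkt25}, for shallow ReLU networks on orthogonally separable data \cite{min}, and, in approximate form, for networks ending in linear layers \cite{jacot,wu}. These results do not give convergence to DNC in a model where it is suboptimal.

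\textbf{Wide and nonsmooth training}: Our scaling is the feature-learning scaling of \cite{yanghu}, studied for linear networks in \cite{ccff}. We use the Master Theorem of \cite{yang}, which covers a fixed number of steps. Convergence of subgradient methods in a fixed dimension follows from a chain rule and a Sard property \cite{bhs,davis,bolte}. We follow that scheme, but need estimates that survive the infinite-width limit. Our escape from saddles builds on the two-layer mean-field argument that a few well-placed neurons grow exponentially \cite{cb,wei}, and uses a monotonicity like that of the normalized margin \cite{lyu}.

\section{Background}

There are $K\ge2$ classes with $n$ samples each, ordered by class, and $N=Kn$. We write $J=1_K1_K^T$ and $S=I_K-J/K$. The Frobenius or Euclidean norm is $|\cdot|$. The operator norm is $\|\cdot\|$; for a tuple of matrices it is the largest operator norm. The entrywise product is $\odot$.

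\textbf{Deep unconstrained feature models:} Fix a depth $L\ge2$ and a width $d$. The parameters $\theta=(W_0,\dots,W_L)$ consist of the free features $W_0=H_1\in\R^{d\times N}$, the weights $W_1,\dots,W_{L-1}\in\R^{d\times d}$, and the classifier $W_L\in\R^{K\times d}$. Set
$$A_0=I_N,\qquad H_{l+1}=W_lA_l,\qquad A_l=\sigma(H_l),\qquad Z=H_{L+1},\qquad \Phi_l=A_l^TA_l .$$
The objective is
$$\cL(\theta)=g(Z)+\frac\lambda2|\theta|^2,$$
where $g$ is the CE loss averaged over the $N$ columns of the logit matrix $Z$. For $\sigma=\mathrm{id}$ this is the deep linear UFM of \cite{gk}. For $\sigma=\mathrm{ReLU}$ it differs from the ReLU model of \cite{gk} in that the free features are also rectified, as the output of a ReLU backbone would be. It is then exactly a ReLU network with $L$ hidden layers and orthonormal inputs.

\textbf{Training:} Fix any $\tau>0$. All entries of $\theta^0$ are independent $\mathcal N(0,\tau^2/d)$. Backpropagation computes
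$$G_{L+1}=-\nabla g(Z),\qquad B_l=W_l^TG_{l+1},\qquad G_l=\sigma'(H_l)\odot B_l,$$
with $\sigma'(0)=0$ for ReLU. The iteration is
\begin{equation}\label{eq:gd}
W_l^{k+1}=(1-\eta\lambda)W_l^k+\eta\,(G_{l+1}^k+s\,\Xi_{l+1}^k)(A_l^k)^T,\qquad 0\le l\le L .
\end{equation}
Here $\Xi_1^k,\dots,\Xi_L^k\in\R^{d\times N}$ have independent $\mathcal N(0,1/d)$ entries, and $\Xi_{L+1}^k=0$. For $s=0$ this is gradient descent on $\cL$. For $s>0$ the noise, like minibatch noise, has its rows in the span of the layer's inputs. We always take $s=0$ in the linear model and $s>0$ in the ReLU model. Neither $\eta$ nor $s$ depends on $d$.

\textbf{Collapsed solutions:} Suppose that all $L+1$ matrices have Frobenius norm $\rho$, and that $Z=\alpha S\otimes1_n^T$ with $\alpha=\kappa\rho^{L+1}$. With $p=2/(L+1)$, the loss is
$$F_\kappa(\alpha)=\log\big(1+(K-1)e^{-\alpha}\big)+\frac\lambda p\Big(\frac\alpha\kappa\Big)^p .$$
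Its critical points solve
\begin{equation}\label{eq:scale}
\frac{(K-1)\,\alpha^{1-p}}{e^\alpha+K-1}=\lambda\kappa^{-p}.
\end{equation}
The left side is strictly log-concave, so there are at most two solutions. Up to the first, $F_\kappa$ increases from $F_\kappa(0)=\log K$. Hence at most one critical point has value below $\log K$. As $\lambda\to0$ we have $\min F_\kappa\to0$, so this point exists and tends to infinity. We call it $\alpha_*$, and its value $\cL_*$, for the choices
$$\kappa^{-2}=n(K-1)^{L+1}\quad\text{(linear)},\qquad \kappa^{-2}=(K-1)K^L\quad\text{(ReLU, $n=1$)}.$$

\textbf{Definition 1: DNC in the linear model:} \textit{The set $\mathcal D$ consists of the critical points of $\cL$ with $Z=\alpha_*S\otimes1_n^T$.}

By \cite[Lemma 1 and Proposition 1]{gk}, these points have all three DNC properties in every layer. Features equal their class means, the class means form a simplex equiangular tight frame (ETF), and the rows of the weights lie in their span.

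\textbf{Definition 2: DNC in the ReLU model:} \textit{Let $n=1$, and define $x>0$ by $x^{L+1}=\alpha_*^2(K-1)/K$. We call $\theta$ $\varepsilon$-collapsed if $|Z-\alpha_*S|\le\varepsilon$ and, for $1\le l\le L$,}
$$|\Phi_l-x^lI_K|\le\varepsilon,\qquad |H_l-A_l|\le\varepsilon,\qquad \|W_l-x^{-l}H_{l+1}A_l^T\|\le\varepsilon .$$

For $\varepsilon=0$ the class features are orthogonal and of equal length in every layer, so they form a simplex ETF after centering. Each active neuron responds to a single class, and the loss is $\cL_*$.

\section{Training the deep unconstrained feature model}

All proofs are in Appendix \ref{sec:proofs}. We begin with the symmetry behind the results. A permutation of the samples that maps classes to classes acts on the columns of $H_l$, and on the rows and columns of $Z$. Call a collection of Gram matrices and logits \emph{symmetric} if all these permutations leave it unchanged.

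\textbf{Lemma 1:} \textit{Fix $\eta$, $s$ and a number of steps. As $d\to\infty$, the logits $Z^k$ and all inner products between columns of the matrices $H_l^k,A_l^k,G_l^k,\Xi_l^k$ converge in probability to constants. The limiting Gram matrices and logits are symmetric.}

The centered class means of a symmetric layer have Gram matrix proportional to $S$, so no intermediate rank is available to them. Lemma 1 says nothing about the end of training at a given width, however. The network could decay to zero, which is a local minimum. It could also approach a symmetric saddle, where finite-width fluctuations would eventually break the symmetry. The work lies in excluding these outcomes.

\subsection{The deep linear unconstrained feature model}

\textbf{Theorem 1:} \textit{Let $\sigma=\mathrm{id}$ and $s=0$. For all $K,n,L,\tau$ there is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$ and every sufficiently small $\eta>0$,}
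$$\lim_{d\to\infty}\ \mathbb P\Big(\lim_{k\to\infty}\operatorname{dist}(\theta^k,\mathcal D)=0\Big)=1 .$$

The time limit is taken first, so collapse is exact at finite width. For $K\ge4$, $L\ge3$, and for $K\ge6$, $L=2$, no point of $\mathcal D$ is a global minimum \cite[Theorem 1]{gk}. In these cases the probability that gradient descent finds a global minimum tends to \emph{zero} as the width grows.

\subsection{The deep ReLU unconstrained feature model}

We first take $n=1$. The conflict between DNC and low rank is fully present in this case, since it concerns the geometry of the class means: the competitors in \cite{sukenik,gk} have no within-class variability.

\textbf{Theorem 2:} \textit{Let $\sigma=\mathrm{ReLU}$ and $n=1$. For all $K,L,\tau$ there is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0)$ and $\varepsilon>0$ there is $\delta_0>0$ such that, for all $\eta,s\in(0,\delta_0]$, there is $k_0$, independent of $d$, with}
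$$\lim_{d\to\infty}\ \mathbb P\big(\theta^k\text{ is $\varepsilon$-collapsed for all }k_0\le k\le e^d\big)=1 .$$
\textit{If the noise is switched off at any step between $k_0$ and $e^d$, the conclusion holds for all $k\ge k_0$.}

\textbf{Proposition 1:} \textit{In the setting of Theorem 2, let $K\ge10$, $L\ge4$ and $d\ge K$. Then $\cL_*-\min\cL$ is bounded below by a positive constant independent of $d$.}

The proof of Theorem 2 has four parts. First, the infinite-width trajectory settles near a symmetric stationary state whose loss is below $\log K$. Second, such states have only finitely many possible Gram matrices. Apart from DNC, each has a layer whose active neurons all respond to $m$ classes, with $1<m<K$. Third, in that layer the noise moves a small positive fraction of the neurons into a better shape. They then grow exponentially, which contradicts a bound on the weights. Fourth, DNC is surrounded by a loss barrier independent of the width, which confines the finite network from then on.

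\subsection{Several samples per class}

For $n\ge2$, Lemma 1 gives the simplex geometry of the class means. It also gives limiting logits $\alpha_kS\otimes1_n^T+\beta_k1_K1_N^T$, whose margin is $\alpha_k$. Let $\omega_{l,k}$ be the limiting within-class variance of the columns of $A_l^k$, divided by their limiting total variance, with $0/0=0$.

\textbf{Theorem 3:} \textit{Let $\sigma=\mathrm{ReLU}$, $n\ge2$ and $\lambda>0$, and put $\Lambda=2((L+1)\log K+2)/\lambda$. For all sufficiently small $\eta,s>0$ and all $1\le l\le L$,}
$$\limsup_{k\to\infty}\ \alpha_k^2\,\omega_{l,k}\ \le\ \frac{\Lambda^{L+1}}{n(K-1)}\,(N-K)^{-(l-1)} .$$

The scaling that keeps the loss of a collapsed solution independent of $n$ is $\lambda\propto n^{-1/(L+1)}$, and it makes the prefactor constant. A network that fits the data with margin of order one then has $\omega_{l,k}=O(n^{-(l-1)})$ at late times. Geometric decay across layers was observed in \cite{hesu} and proved for linear networks in \cite{wang}. We do not prove that the margin is bounded below uniformly in $n$.

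\section{Conclusion}

Low-rank bias determines the global minima of the deep UFM, but it does not determine where a wide model ends up. Random initialization treats all classes alike, width preserves this symmetry for as long as training needs to settle, and DNC is stable once reached. In the settings of Theorems 1 and 2, this proves the persistence of DNC observed in \cite{sukenik,gk}.

\textbf{Future Work}: The main open step is Theorem 2 for $n\ge2$. A symmetric ReLU network can then encode the class in its within-class covariance, and our argument does not exclude such limits. It would also be useful to know whether the noise can be removed.

\textbf{Limitations}: The results are asymptotic in the width. We give no explicit width, step size or convergence time, and the escape argument may need very large widths. The classes are balanced and the features are unconstrained.

\appendix

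\section{Deep UFM proofs}\label{sec:proofs}

Constants may depend on $K,n,L,\tau,\lambda$, but never on $d$. ``With high probability'' means with probability tending to one as $d\to\infty$. For ReLU we write $A_l^-=\sigma(-H_l)$, so that $H_l=A_l-A_l^-$. Backpropagation satisfies
\begin{equation}\label{eq:gate}
G_l=B_l\quad\text{(linear)},\qquad G_l\odot H_l=B_l\odot A_l\quad\text{(ReLU)}.
\end{equation}
Since $\ip{B_l}{A_l}=\ip{G_{l+1}}{H_{l+1}}$, either relation gives
\begin{equation}\label{eq:euler}
\ip{G_{l+1}A_l^T}{W_l}=q:=\ip{-\nabla g(Z)}{Z},\qquad 0\le l\le L .
\end{equation}

\subsection{Proof of Lemma 1}

We use the following case of \cite[Theorem 2.10]{yang}. A \emph{program} starts from finitely many independent vectors in $\R^d$ with i.i.d.\ Gaussian coordinates, and independent $d\times d$ matrices with i.i.d.\ $\mathcal N(0,\tau^2/d)$ entries. It generates finitely many further vectors by applying these matrices, their transposes, and coordinatewise Lipschitz functions of earlier vectors. Then the average over coordinates of any continuous, polynomially bounded function of these vectors converges almost surely to its expectation under a fixed law.

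Take $W_1^0,\dots,W_{L-1}^0$ as the matrices. As initial vectors take $\sqrt d$ times the columns of $W_0^0$, $(W_L^0)^T$ and the $\Xi_l^k$. Call a random vector $v$ \emph{regular} if, for every $\varepsilon>0$, some program vector $\tilde v$ has $|v-\tilde v/\sqrt d|\le\varepsilon$ with high probability. For finitely many regular vectors, the joint empirical law of their coordinates, multiplied by $\sqrt d$, converges in probability in the 2-Wasserstein distance to a fixed law. Indeed, the limit laws of the approximating programs form a Cauchy family. In particular, inner products converge.

Regularity is preserved by the initial matrices and their transposes, whose norms are at most $3\tau$ with high probability. It is preserved by $\sigma$, and by linear combinations whose coefficients converge in probability to constants. Finally, if $z,b$ are regular and the limit law of $z$ has no atom at zero, then $1_{z>0}\odot b$ is regular. To see this, clip $b$ and replace the indicator by a steep ramp.

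We now induct on $k$, using
$$W_l^k=(1-\eta\lambda)^kW_l^0+\eta\sum_{i<k}(1-\eta\lambda)^{k-1-i}(G_{l+1}^i+s\Xi_{l+1}^i)(A_l^i)^T .$$
If all columns from earlier steps are regular, so are those of the forward pass at step $k$, and $Z^k$ converges. The backward pass is then regular too, once we exclude atoms at zero in the ReLU case.

We show that the limit law of each column of $H_l^k$ has no atom at zero and charges $(0,\infty)$. For $k=0$ it is a nondegenerate Gaussian. For $k\ge1$ we induct on $l$, with the additional hypothesis that the diagonal entries of $(A_{l-1}^{k-1})^TA_{l-1}^k$ have positive limits. This holds for $l=1$. Condition on all randomness except $\Xi_l^{k-1}$, which fixes $A_{l-1}^k$ and $H_l^{k-1}$. Then $H_l^k$ is a fixed matrix plus $\eta s\,\Xi_l^{k-1}(A_{l-1}^{k-1})^TA_{l-1}^k$. So each column of $\sqrt dH_l^k$ has independent Gaussian entries. With high probability their variance is bounded below and their means are bounded in mean square. Hence there is no atom, and a positive fraction of the entries that were positive at step $k-1$ are positive at step $k$. This gives the hypothesis for the next layer.

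The iteration is equivariant under the permutations in question, and the laws of the initialization and noise are invariant. Constant limits are therefore invariant. \hfill$\square$

\subsection{Descent uniformly in width and time}

This subsection is deterministic. A \emph{run} is a sequence of any width that satisfies \eqref{eq:gd} with arbitrary matrices $\Xi$. We separate the decaying initialization from the learned part:
$$\theta^k=X^k+\Delta^k,\qquad X^k=(1-\eta\lambda)^k\theta^0,\qquad V=g(Z)+\frac\lambda2|\Delta|^2 .$$
We place step $k$ at time $k\eta$, interpolate $X$ and $\Delta$ linearly, and compute $H_l,A_l,Z,V$ from the interpolation. The matrices $G_l$, $B_l$ and $U_l=(G_{l+1}+s\Xi_{l+1})A_l^T$ are held constant between steps. Put $M=(L+1)\log K$, so that $V\le M+2$ implies $|\Delta|^2\le\Lambda$.

A run is \emph{$\delta$-fine} if $\|\theta^0\|\le3\tau$, $V(0)\le M+1$, $\eta\le\delta$, and $s|\Xi_l^k|\le\delta$ for all $l,k$. It is \emph{$\delta$-late} at time $t$ if also $\|X(t)\|\le\delta$. A finite run is continued with zero noise. While $V\le M+2$, the curve $\theta(t)$ is bounded and Lipschitz in operator norm. So $\Delta,H_l,A_l,Z,V$ are bounded and Lipschitz in Frobenius norm, and $G_l,B_l$ are bounded, uniformly in the width.

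We take limits of bounded, uniformly Lipschitz curves in spaces of varying dimension as follows. By Arzel\`a--Ascoli, their two-time inner products converge uniformly along a subsequence. The limits are the inner products of Lipschitz curves in a Hilbert space. These curves are differentiable almost everywhere, and inequalities between inner products pass to them.

\textbf{Lemma 2:} \textit{Take a sequence of $\delta$-fine runs with $\delta\to0$. For each, take an interval of length $T$ such that $V\le M+2$ up to its end, and shift it to $[0,T]$. Along a subsequence, $V$ and $\Delta$ converge, $\|X(0)\|\to x_0$, and for almost every $t$,}
\begin{equation}\label{eq:energy}
\dot V\le\lambda(M-V),\qquad \Big|\dot V+|\dot\Delta|^2\Big|\le\lambda\sqrt{(L+1)N}\,x_0e^{-\lambda t}\,|\dot\Delta+\lambda\Delta| .
\end{equation}

\textbf{Proof:} Let $Y(t)=\int_0^tU$, and pass to a subsequence along which $Y,\Delta,A_l,A_l^-,Z$ converge. In the limit $\dot Y=\dot\Delta+\lambda\Delta$.

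We first work before the limit. Fix an interior time $t$ and a small $h>0$, and let $D$ denote the increment from $t$ to $t+h$. Consider any step that is in force during $[t,t+h^2]$, and evaluate all matrices without $D$ at that step. Then
\begin{align*}
Dg&=-\ip{G_{L+1}}{DZ}+O(h^2+\delta),\\
\ip{G_{l+1}}{DH_{l+1}}&=\ip{G_{l+1}A_l^T}{DW_l}+\ip{B_l}{DA_l}+O(h^2+\delta).
\end{align*}
In the linear case $\ip{B_l}{DA_l}=\ip{G_l}{DH_l}$. For ReLU the difference of these two terms is
$$\ip{B_l-G_l}{DA_l}+\ip{G_l}{DA_l^-}.$$
The matrix $B_l-G_l$ is supported where $A_l$ vanishes at the chosen step. On this set $A_l(t)$ has norm $O(h^2+\delta)$. Moreover, since $A_l(t-h)\ge0$, we have entrywise
$$0\le A_l(t+h)\le\big[A_l(t+h)-2A_l(t)+A_l(t-h)\big]+2A_l(t).$$
The same reasoning applies to $G_l$ and $A_l^-$. So the difference is $O(h^2+\delta+\Omega)$, where $\Omega$ is the sum of the norms of these second differences over all $A_l$ and $A_l^-$.

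Next, $DW_l=DY_l-\lambda hW_l+O(h^2+\delta)$ in operator norm, and $G_{l+1}A_l^T$ has bounded nuclear norm. Sum over the layers, use \eqref{eq:euler}, and average over the steps in $[t,t+h^2]$. This gives
$$Dg=-\Big\langle\frac{Y(t+h^2)-Y(t)}{h^2},DY\Big\rangle+\lambda(L+1)hq+O(h^2+\delta+\Omega).$$
Pass to the limit of runs. At a time where all the limit curves are differentiable, $\Omega=o(h)$. Dividing by $h$ gives $\dot g=-|\dot Y|^2+\lambda(L+1)q$. Hence
$$\dot V=-|\dot Y|^2+\lambda\ip{\Delta}{\dot Y}-\lambda^2|\Delta|^2+\lambda(L+1)q=-|\dot\Delta|^2+\lambda\big[(L+1)q-\ip{\Delta}{\dot Y}\big].$$
Convexity of $g$ gives $q\le\log K-g$. The middle expression is therefore at most $-\frac12\lambda^2|\Delta|^2+\lambda M-\lambda g$, which is the first claim.

For the second, before the limit we have $(L+1)q-\ip{\Delta}{U}=\ip{X}{U}+O(\delta)$ by \eqref{eq:euler}. In nuclear norm, $DY_l$ is within $O(h^2+\delta)$ of $(\int_t^{t+h}G_{l+1})A_l(t)^T$, which has rank at most $N$. Thus
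$$\Big|\int_t^{t+h}\ip{X}{U}\Big|\le\sqrt{(L+1)N}\,\|X(t)\|\,|DY|+O(h^2+\delta).$$
Pass to the limit, divide by $h$, and let $h\to0$. \hfill$\square$

\textbf{Lemma 3:} \textit{For small enough $\delta$, every $\delta$-fine run has $V\le M+2$, and hence $|\Delta|^2\le\Lambda$, at all times.}

\textbf{Proof:} Otherwise take counterexamples with $\delta\to0$, and stop each when $V$ first equals $M+2$. By the Lipschitz bound, $V\ge M+1$ on a preceding interval of fixed length. In the limit $\dot V\le-\lambda$ on that interval. This contradicts the fact that $V$ is largest at its end. \hfill$\square$

A \emph{stationary state} is a parameter $\theta$ of width $2N^2$, together with matrices $G_1,\dots,G_{L+1}$, such that \eqref{eq:gate} holds with $B_l=W_l^TG_{l+1}$, and
\begin{equation}\label{eq:stat}
G_{L+1}=-\nabla g(Z),\qquad \lambda W_l=G_{l+1}A_l^T\quad(0\le l\le L).
\end{equation}
In the linear model these are the critical points. For ReLU, \eqref{eq:gate} leaves $G_l$ free where $H_l=0$, which allows for oscillation across the kinks. The \emph{profile} of a run at a given time consists of $Z$, $V$, and all the matrices $\Phi_l$ and $H_l^TH_l$. For a stationary state we use $\cL$ in place of $V$.

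\textbf{Lemma 4:} \textit{(i) Take a sequence of runs that are $\delta$-late on a unit interval, on which $\Delta$ moves by at most $\delta$, with $\delta\to0$. Along a subsequence, their profiles there converge to the profile of a stationary state. (ii) The losses of stationary states form a finite set.}

\textbf{Proof:} (i) Let $\bar G_l,\bar B_l$ be the averages over the interval, and put $\Psi_l=\bar G_l^T\bar G_l$. Forward quantities are constant up to $o(1)$. Summing \eqref{eq:gd} gives $\lambda\Delta_l=\bar G_{l+1}A_l^T+o(1)$, and so
$$\lambda H_l=\bar G_l\Phi_{l-1}+o(1),\qquad \lambda\bar B_l=A_l\Psi_{l+1}+o(1).$$
For ReLU, Cauchy--Schwarz shows that $\bar G_l\odot H_l-\bar B_l\odot A_l\to0$ in the entrywise $\ell^1$ norm. In the linear case $\bar G_l=\bar B_l$.

For $l\le L$, let $\gamma_j$ be the nonzero rows of $\bar G_l$, and form the measure $\sum_j|\gamma_j|^2\delta_{\gamma_j/|\gamma_j|}$ on the unit sphere of $\R^N$. Pass to a subsequence along which these measures converge weakly to $\mathfrak m_l$, and $\Psi_l$ and the profile converge. Using the limits, put
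$$z(\gamma)=\gamma\Phi_{l-1}/\lambda,\qquad b(\gamma)=\sigma(z(\gamma))\Psi_{l+1}/\lambda .$$
These maps are continuous and positively homogeneous. Therefore
$$\Psi_l=\int\gamma^T\gamma\,d\mathfrak m_l,\qquad \Phi_l=\int\sigma(z)^T\sigma(z)\,d\mathfrak m_l,$$
and $\mathfrak m_l$ is supported where $\gamma\odot z=b\odot\sigma(z)$, or where $\gamma=b$ in the linear case. By Carath\'eodory's theorem, both integrals are matched by a sum over at most $N(N+1)\le2N^2$ rescaled points of the support. Use these points, padded with zeros, as the rows of $G_l$. Put $H_l=G_l\Phi_{l-1}/\lambda$ and $A_l=\sigma(H_l)$, and define $G_{L+1}$ and $W_l$ by \eqref{eq:stat} from the limiting logits. Then $W_lA_l=H_{l+1}$ and $B_l=A_l\Psi_{l+1}/\lambda$, so this is a stationary state. It has the limiting profile, since $|W_l|^2=\tr(\Psi_{l+1}\Phi_l)/\lambda^2=\lim|\Delta_l|^2$.

(ii) The set of stationary states is definable in the real field with exponentiation, which is o-minimal \cite{wilkie}. It therefore has finitely many connected components, and two points of one component are joined by a definable path \cite{vdd}. Such a path splits into finitely many $C^1$ pieces on which every entry of every $H_l$ has constant sign, possibly zero. On each piece, \eqref{eq:gate} gives $\ip{B_l}{\dot A_l}=\ip{G_l}{\dot H_l}$. Hence $\dot g=-\sum_l\ip{G_{l+1}A_l^T}{\dot W_l}=-\lambda\ip{\theta}{\dot\theta}$, and $\cL$ is constant. \hfill$\square$

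\textbf{Lemma 5:} \textit{For every $\varepsilon>0$ there is $\delta>0$ such that any run that is $\delta$-late at time $t$ satisfies}
\begin{align}
|\Delta(t')-\Delta(t)|^2&\le V(t)-V(t')+\varepsilon&&\text{for }t\le t'\le t+1,\label{eq:move}\\
V(t')&\le V(t)+\varepsilon&&\text{for all }t'\ge t.\label{eq:mono}
\end{align}

\textbf{Proof:} For a sequence of such runs with $\delta\to0$, Lemma 2 applies with $x_0=0$ and gives $\dot V=-|\dot\Delta|^2$. With Cauchy--Schwarz, this rules out a sequence of counterexamples to \eqref{eq:move}.

Suppose \eqref{eq:mono} fails along a sequence with $\delta\to0$ and $V(t)\to v_0$. By Lemma 4(ii), choose $v\in(v_0,v_0+\varepsilon)$ that is not a stationary loss. Let $t''$ be the last time before $t'$ at which $V=v$. Along the sequence, \eqref{eq:move} holds with error $o(1)$. It first shows that $t'>t''+1$ eventually. Since $V\ge v$ on $[t'',t''+1]$, it then shows that $\Delta$ moves by $o(1)$ there. By Lemma 4(i), $v$ is a stationary loss, a contradiction. \hfill$\square$

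\subsection{Symmetric stationary states}

From here through the proof of Proposition 1, the ReLU model has $n=1$. Let $\cP$ be the set of symmetric profiles of stationary states with loss below $\log K$.

We need one observation. Let $\Phi=\phi I+\phi'J$ with $\phi>0$ and $\phi'\ge0$. Then
\begin{equation}\label{eq:sign}
(\Phi^{-1}z)_i=0\ \text{ whenever }z_i<0\qquad\Longrightarrow\qquad z\ge0 .
\end{equation}
Indeed, write $z=z^+-z^-$. The off-diagonal entries of $\Phi^{-1}$ are nonpositive, so $0=\ip{z^-}{\Phi^{-1}z}\le-\ip{z^-}{\Phi^{-1}z^-}$.

\textbf{Lemma 6:} \textit{In the linear model, the only possible element of $\cP$ is the profile of $\mathcal D$. In the ReLU model, $\cP$ is finite and its elements have invertible $\Phi_l$. Put}
$$\Gamma_l=\Phi_l^{-1}H_{l+1}^TH_{l+1}\Phi_l^{-1},\qquad C_l=\Phi_{l-1}^{-1}-\Gamma_l\qquad(1\le l\le L).$$
\textit{For each element other than the $0$-collapsed profile, there are a layer $l$ and a vector $y\ge0$ with $y^TC_ly<0$.}

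\textbf{Proof:} Since $1_K^TG_{L+1}=0$, we have $1_K^TZ=0$. Symmetry gives $Z=\alpha S\otimes1_n^T$, and $g(Z)<\log K$ gives $\alpha>0$. By \eqref{eq:euler} and \eqref{eq:stat}, all layers have the same norm $\rho$, and
$$\lambda\rho^2=q=\frac{(K-1)\alpha}{e^\alpha+K-1}.$$
So $\alpha$ solves \eqref{eq:scale} with $\kappa=\alpha/\rho^{L+1}$, and $\kappa$ determines $\alpha$. In the linear model, stationarity gives $W_l^TW_l=W_{l-1}W_{l-1}^T$. Hence $\Phi_l=(Z^TZ)^{l/(L+1)}$ and $\kappa^{-2}=n(K-1)^{L+1}$, as required.

For ReLU, $\Phi_l=\phi_lI+\phi_l'J$ with $\phi_l'\ge0$. The columns of $Z$ are distinct, so those of $A_l$ are too, and $\phi_l>0$. From \eqref{eq:stat},
$$G_l=\lambda H_l\Phi_{l-1}^{-1},\qquad B_l=\lambda A_l\Gamma_l .$$
By \eqref{eq:gate}, $G_l$ vanishes where $H_l<0$. So \eqref{eq:sign} gives $H_l=A_l$ for $l\le L$, and \eqref{eq:gate} becomes $(A_lC_l)\odot A_l=0$.

Let $r_l=1+K\phi_l'/\phi_l$ be the ratio of the two eigenvalues of $\Phi_l$, so that $r_0=1$. Write $C_l=cI+c'J$. There are two cases.
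\begin{itemize}
\item If $C_l\ne0$, every nonzero row $z$ of $A_l$ has $cz_i+c'\sum_jz_j=0$ on its support. So $c,c'\ne0$, and $z$ is a multiple of the indicator of a set of size $m=-c/c'$. Invertibility of $\Phi_l$ gives $m<K$. Comparing its trace with the sum of its entries gives $r_l=m(K-1)/(K-m)$.
\item If $C_l=0$, then $l<L$, because $\Gamma_L$ is singular. Comparing eigenvalues gives $r_l^2=r_{l-1}r_{l+1}$.
\end{itemize}
Thus $\log r_l$ interpolates linearly between layer $0$ and the layers of the first kind, which include $L$. There are finitely many such sequences. Moreover,
$$\rho^2=\tr(\Phi_l\Phi_{l-1}^{-1})=\frac{\phi_l}{\phi_{l-1}}\Big(K-1+\frac{r_l}{r_{l-1}}\Big),\qquad \rho^2=\frac{(K-1)\alpha^2}{\phi_L}.$$
Multiplying gives $\kappa^{-2}=(K-1)\prod_{l=1}^L(K-1+r_l/r_{l-1})$. So the sequence $(r_l)$ determines $\kappa$, then $\alpha$ and $\rho$, and then the whole profile.

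If $m=1$ in every layer of the first kind, then all $r_l=1$ and the profile is $0$-collapsed. Otherwise $1<m<K$ in some layer. For the indicator $y$ of a set of size $m'$, we have $y^TC_ly=c'm'(m'-m)$. This is negative for $m'=1$ or for $m'=K$. \hfill$\square$

Call a run \emph{$\delta$-calm} near a profile, on a time interval, if three conditions hold there: it is $\delta$-late, $\Delta$ moves by at most $\delta$ in each unit subinterval, and its profile stays within $\delta$ of the given one.

\textbf{Lemma 7:} \textit{There is $\lambda_0>0$ such that the following holds for $\lambda<\lambda_0$ and $\delta>0$. For all sufficiently small $\eta,s$, there are a time $t_*$ and an element of $\cP$ such that, for every $T>t_*$, the random run is with high probability $\delta$-calm near that element on $[t_*,T]$.}

\textbf{Proof:} At initialization $\|\theta^0\|\le3\tau$ with high probability. Also $Z^0\to0$, since $W_L^0$ is independent of $A_L^0$. A chi-square bound gives a constant $C_\Xi$ with
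\begin{equation}\label{eq:noise}
\mathbb P(|\Xi_l^k|>C_\Xi)\le e^{-2d}.
\end{equation}
So on any finite horizon the run is, with high probability, as fine as we wish once $\eta,s$ are small. By Lemma 1, the profile and the distances $|\Delta(t')-\Delta(t)|$ have constant limits. Write $V_\infty$ for the limit of $V$.

\textit{The network does not decay to zero.} We claim that there is $c_0>0$ such that, for small $\lambda$ and any fixed $T_0\ge1$, we have $V_\infty(T_0)\le\log K-2c_0$ once $\eta,s$ are small. Take any sequence $\eta,s\to0$. For each term choose a wide realization close to its limit, and apply Lemma 2 on $[0,T_0]$. With $C=3\tau\sqrt{(L+1)N}$, \eqref{eq:energy} gives
$$\dot V\le-\tfrac12|\dot\Delta|^2+\tfrac12C^2\lambda^2e^{-2\lambda t}+C\lambda^2\sqrt\Lambda\,e^{-\lambda t}.$$
The last two terms have total integral at most $C^2\lambda/4+C\lambda\sqrt\Lambda$, which tends to zero with $\lambda$.

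At initialization the limit of $\Phi_L$ is $\phi I_N+\phi'1_N1_N^T$ with $\phi'\ge0$. Here $\phi>0$, because a Gaussian layer keeps distinct columns at positive distance. So $|\nabla g(Z)A_L^T|$ starts at a positive value independent of $\lambda$. While $|\Delta|\le1$ and $\lambda\le1$, all Lipschitz constants are also independent of $\lambda$. Hence there are $c>0$ and $t_1\in(0,1]$, independent of $\lambda$, with $|\dot\Delta|\ge|\nabla g(Z)A_L^T|-\lambda\ge c$ on $[0,t_1]$ for small $\lambda$. Since $V(0)=\log K$, the claim follows with $c_0=c^2t_1/8$.

\textit{The network settles.} Take a small $\varepsilon\in(0,c_0)$, and let $\delta'\le\varepsilon$ be as in Lemma 5. Choose $T_0$ with $3\tau e^{-\lambda T_0}<\delta'/2$, and then take $\eta,s$ small. After $T_0$, inequalities \eqref{eq:move} and \eqref{eq:mono} hold for the limits. By \eqref{eq:mono}, $V_\infty\le\log K-c_0$ from then on, and $\limsup V_\infty-\liminf V_\infty\le\varepsilon$. By \eqref{eq:move}, after some time $t_*$ the limiting squared displacement in every unit interval is at most $3\varepsilon$.

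The limit profiles are symmetric. So Lemma 4(i), applied to wide realizations, shows that their distance from $\cP$ after $t_*$ tends to zero uniformly as $\varepsilon\to0$. Since $\cP$ is finite and the profile is continuous in time, they stay near a single element. \hfill$\square$

\subsection{Confinement near deep neural collapse}

Let $\Pi(\theta)=SZ$ in the linear model, and $\Pi(\theta)=(\Phi_1,\dots,\Phi_L,Z)$ in the ReLU model. Let $\Pi_*$ be its value at DNC.

\textbf{Lemma 8:} \textit{For small $\lambda$ there are $c,\varepsilon_0>0$, independent of $d$, such that $|\Pi-\Pi_*|\le\varepsilon_0$ implies $\cL\ge\cL_*+c|\Pi-\Pi_*|^2$. In the linear model, every critical point in this region lies in $\mathcal D$. In the ReLU model, the bound holds with the additional term}
$$c\sum_{l=1}^L\big(|A_l^-|^2+|W_l-H_{l+1}\Phi_l^{-1}A_l^T|^2\big).$$

\textbf{Proof:} Let $\pi=1/(e^{\alpha_*}+K-1)$ be the smallest softmax probability at $Z_*=\alpha_*S\otimes1_n^T$. The Hessian of $g$ is an average of variances under the softmax distributions, so
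\begin{equation}\label{eq:hess}
\nabla^2g(Z_*)[\hat Z,\hat Z]\ge\frac\pi N|S\hat Z|^2 .
\end{equation}

\textit{Linear model.} Let $\cF(Z)=g(Z)+\frac\lambda p\sum_is_i(Z)^p$, where the $s_i$ are the singular values. The variational formula for the Schatten quasi-norm \cite{shang} says that $\frac12|\theta|^2\ge\frac1p\sum_is_i(Z)^p$. Hence $\cL(\theta)\ge\cF(Z)\ge\cF(SZ)$. Both are equalities at critical points, which are balanced and have $Z=SZ$.

On the subspace $\{Z=SZ\}$, the matrix $Z_*$ has the maximal rank $K-1$, so $\cF$ is smooth near it. Its gradient at $Z_*$ is a multiple of $Z_*$ by symmetry, and so vanishes by \eqref{eq:scale}. By homogeneity and \eqref{eq:scale}, the Hessian of the penalty is $O(\lambda\alpha_*^{p-2})=O(\pi/\alpha_*)$, with constants independent of $\lambda$. For small $\lambda$ it is dominated by \eqref{eq:hess}. So $\cF$ is strongly convex near $Z_*$ on this subspace, which gives the bound.

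At a critical point in the region, $\cL-\cF(SZ)$ attains its minimum value zero. So $\theta\mapsto\cF(SZ)$ is also critical there. The linear map $W_0\mapsto SZ$ is onto the subspace, because $SW_L\cdots W_1$ has rank $K-1$. Hence $Z$ is a critical point of $\cF$, and $Z=Z_*$.

\textit{ReLU model.} Write $\Phi_l=x^l(I+E_l)$ and $Z=\alpha_*S+\hat Z$. Then $E_0=0$, and the off-diagonal entries of each $E_l$ are nonnegative. Projecting the rows of $W_{l-1}$ onto the column space of $A_{l-1}$ gives
$$|W_{l-1}|^2=\tr(H_l\Phi_{l-1}^{-1}H_l^T)+|W_{l-1}-H_l\Phi_{l-1}^{-1}A_{l-1}^T|^2 .$$
For $l\le L$, the matrix $A_l^TA_l^-$ is nonnegative with zero diagonal, and the off-diagonal entries of $\Phi_{l-1}^{-1}$ are at most $O(|E_{l-1}|^2)$. Substituting $H_l=A_l-A_l^-$ therefore gives
$$\tr(H_l\Phi_{l-1}^{-1}H_l^T)\ge\tr(\Phi_l\Phi_{l-1}^{-1})+c|A_l^-|^2-O(|E_{l-1}|^4).$$
It remains to prove quadratic growth of
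$$\cF(\Pi)=g(Z)+\frac\lambda2\Big[\sum_{l=1}^L\tr(\Phi_l\Phi_{l-1}^{-1})+\tr(Z\Phi_L^{-1}Z^T)\Big],$$
which equals $\cL_*$ at $\Pi_*$. We use $\nabla g(Z_*)=-\pi S$, $\lambda x^{-L}=\pi/\alpha_*$ and $\alpha_*^2x^{-L}=xK/(K-1)$. The first-order term of $\cF$ is then
$$\frac{\lambda x}{2(K-1)}\sum_{i\ne j}(E_L)_{ij}.$$
Near $\Pi_*$ it dominates all higher-order terms that contain an off-diagonal entry of $E_L$. So it suffices to check the second-order term for diagonal $E_L$. By \eqref{eq:hess}, that term is at least
$$\frac\pi{2K}|S\hat Z|^2+\frac\lambda2\Big[\frac x2\sum_{l=1}^L|E_l-E_{l-1}|^2-\frac x2|E_L|^2+x^{-L}|\hat Z-\alpha_*SE_L|^2\Big].$$
Now $|\hat Z-\alpha_*SE_L|^2\ge|(I-S)\hat Z|^2+\frac12\alpha_*^2|SE_L|^2-|S\hat Z|^2$, and $x^{-L}\alpha_*^2|SE_L|^2=x|E_L|^2$. We obtain the lower bound
$$\frac\pi2\Big(\frac1K-\frac1{\alpha_*}\Big)|S\hat Z|^2+\frac\pi{2\alpha_*}|(I-S)\hat Z|^2+\frac{\lambda x}4\sum_{l=1}^L|E_l-E_{l-1}|^2 .$$
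This is positive definite once $\alpha_*>K$. \hfill$\square$

\textbf{Lemma 9:} \textit{For small $\lambda$ and any $\varepsilon>0$ there is $\delta>0$ with the following property. If a run is $\delta$-late at some time, with profile within $\delta$ of the DNC profile, then $|\Pi-\Pi_*|\le\varepsilon$ at all later times. In the ReLU model it is $\varepsilon$-collapsed at all later times.}

\textbf{Proof:} On a $\delta$-late run, $V=\cL(\Delta)+O(\delta)$, and the forward passes of $\theta$ and $\Delta$ differ by $O(\delta)$. By \eqref{eq:mono}, $\cL(\Delta)\le\cL_*+o(1)$ at all later times, where $o(1)\to0$ with $\delta$. By Lemma 8, the continuous function $|\Pi(\Delta)-\Pi_*|$ can never reach $\varepsilon_0$. Lemma 8 thus applies throughout, and all the quantities it controls are $o(1)$. Since $\|\theta-\Delta\|\le\delta$, the claims follow. \hfill$\square$

\subsection{Proof of Theorem 1}

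By Lemmas 6 and 7, with high probability the run satisfies the hypothesis of Lemma 9 at time $t_*$. Since $s=0$, it is fine for all time. So it stays in the region of Lemma 8 forever.

By Lemma 3, the iterates are bounded, and $\|\theta(t)\|\le3\tau+\sqrt\Lambda$. On this set the Hessian of $\cL$ is bounded independently of $d$, because $Z$ is multilinear and has $N$ columns. For small $\eta$, therefore,
$$\cL(\theta^{k+1})\le\cL(\theta^k)-\frac\eta2|\nabla\cL(\theta^k)|^2 .$$
So every limit point is critical, and lies in $\mathcal D$ by Lemma 8. \hfill$\square$

\subsection{Proof of Theorem 2}

We show that, for small $\delta$, the profile in Lemma 7 is the collapsed one. This suffices. By \eqref{eq:noise}, the run is with high probability fine for $e^d$ steps, and forever if the noise is switched off by then. Lemma 9 then gives the theorem with $k_0=\lceil t_*/\eta\rceil$.

Since $\cP$ is finite, we may exclude its other elements one at a time. Fix one, take $l$ and $y$ from Lemma 6, and write $\Phi=\Phi_{l-1}$ and $\Gamma=\Gamma_l$ for its matrices. Below, ``calm'' refers to this profile. Endpoints of intervals are rounded to multiples of $\eta$, which does not affect any limit.

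\textit{Step 1: the equations of one neuron.} Along the run, put $A=A_{l-1}$ and $\hat G=\lambda H_{l+1}\Phi_l^{-1}$. Consider $\delta$-calm intervals of bounded length, with $\delta\to0$. On them $A$ and $\hat G$ are constant up to $o(1)$, and
\begin{equation}\label{eq:env}
A^TA\to\Phi,\qquad \hat G^T\hat G\to\lambda^2\Gamma,\qquad \sup_{t,t'}\Big|\int_t^{t'}(G_{l+1}-\hat G)\Big|\to0 .
\end{equation}
For the last statement, sum \eqref{eq:gd} for $W_l$ and multiply on the right by $A_l\Phi_l^{-1}$.

Fix neuron $j$ of layer $l$. Let $w$ be row $j$ of $\sqrt d\,\Delta_{l-1}$, let $a$ be column $j$ of $\sqrt d\,\Delta_l$, and put $u=(w,a)$. Let $z,b,\gamma,\xi\in\R^K$ be row $j$ of $H_l,B_l,G_l,\Xi_l$, multiplied by $\sqrt d$. We treat all these as column vectors. Then
$$z=A^Tw+e,\qquad b=G_{l+1}^Ta+e',\qquad \gamma=\sigma'(z)\odot b,$$
where $e,e'$ are the contributions of $X$. One step is
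\begin{equation}\label{eq:neuron}
w\leftarrow(1-\eta\lambda)w+\eta A(\gamma+s\xi),\qquad a\leftarrow(1-\eta\lambda)a+\eta(G_{l+1}+s\Xi_{l+1})\sigma(z).
\end{equation}
Suppose that $u(0)$ and $s\xi$ are bounded and that $e,e'\to0$. Then $u$ is bounded and uniformly Lipschitz. By \eqref{eq:env} and integration by parts, $G_{l+1}$ may be replaced by $\hat G$ in integrals against uniformly Lipschitz functions. In particular, up to $o(1)$ the curve $u$ stays in a space of bounded dimension, spanned by $w(0)$, $a(0)$ and the columns of $A$ and $\hat G$. Choose orthonormal coordinates there and pass to a subsequence. The limit solves
\begin{equation}\label{eq:limit}
\dot w=A\zeta-\lambda w,\qquad \dot a=\hat G\sigma(z)-\lambda a,\qquad z=A^Tw,
\end{equation}
where $A,\hat G$ are constant and $\zeta$ is the weak limit of $\gamma+s\xi$. Also $b$ converges weakly to $\hat G^Ta$. If $s\xi\to0$, relation \eqref{eq:gate} therefore gives
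\begin{equation}\label{eq:limgate}
\zeta\odot z=(\hat G^Ta)\odot\sigma(z)\quad\text{almost everywhere}.
\end{equation}

Using the current $A$ and $\hat G$, define the growth rate
$$R(u)=\frac{2\,a^T\hat G\sigma(A^Tw)}{|u|^2}-\lambda .$$
In the limit, the neuron $u_*=(A\Phi^{-1}y,\ \hat Gy/\lambda)$ has
$$|u_*|^2=y^T(\Phi^{-1}+\Gamma)y,\qquad R(u_*)=-\lambda\,y^TC_ly/|u_*|^2>0 .$$

\textit{Step 2: a growing neuron keeps growing.} Assume \eqref{eq:limit} and \eqref{eq:limgate}. They give $\ip{u}{\dot u}=R|u|^2$. Since $\dot z_i=0$ almost everywhere on $\{z_i=0\}$, they also give $\ip{\hat G^Ta}{\frac d{dt}\sigma(z)}=\ip{\zeta}{\dot z}$. Hence $\frac d{dt}(\frac12R|u|^2)=|\dot u|^2$, and
\begin{equation}\label{eq:ray}
\frac d{dt}\log|u|=R,\qquad \dot R=\frac{2|\dot u-Ru|^2}{|u|^2}\ge0 .
\end{equation}
Suppose $R$ is constant and positive on an interval. Then $z\ne0$ and $\dot u=Ru$, so
$$(\lambda+R)z=\Phi\zeta,\qquad (\lambda+R)\hat G^Ta=\lambda^2\Gamma\sigma(z).$$
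By \eqref{eq:limgate} and \eqref{eq:sign}, $z\ge0$, and $(\lambda+R)^2\Phi^{-1}z=\lambda^2\Gamma z$ on the support of $z$. So $(\lambda+R)^2/\lambda^2$ is a generalized eigenvalue of a pair of principal submatrices of $\Gamma$ and $\Phi^{-1}$. Only finitely many values of $R$ arise in this way. Fix $\mu>0$ such that $2\mu<R(u_*)$ and $2\mu$ is not one of them.

We claim that some $\delta_1>0$ has the following property. On a $\delta_1$-calm unit interval, if $R(u(0))\ge2\mu$ and $|e|,|e'|,s|\xi|\le\delta_1|u(0)|$ throughout, then
\begin{equation}\label{eq:grow}
R(u(1))\ge2\mu,\qquad |u(1)|\ge\exp(\mu)\,|u(0)| .
\end{equation}
Otherwise take counterexamples with $\delta_1\to0$, normalize $|u(0)|=1$ by homogeneity, and pass to the limit. By \eqref{eq:ray}, the limit has $|u(1)|\ge\exp(2\mu)$. It also has $R(u(1))>2\mu$, since $R$ cannot be constantly $2\mu$. Both inequalities in \eqref{eq:grow} are thus strict in the limit, a contradiction. The conclusion on $R$ reproduces the hypothesis, so the claim can be iterated for any length of time.

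\textit{Step 3: noise can produce such a neuron.} Set $\zeta\equiv\lambda\Phi^{-1}y$ in \eqref{eq:limit}. Then $u(t)\to u_*$, uniformly over $|u(0)|\le\sqrt{2\Lambda}$. By Step 1, there are $T_1,c_1,\delta_2>0$ with the following property. On a $\delta_2$-calm interval of length $T_1$, suppose that
\begin{equation}\label{eq:steer}
|u(0)|\le\sqrt{2\Lambda},\qquad |e|,|e'|\le\delta_2,\qquad |\gamma+s\xi-\lambda\Phi^{-1}y|\le\delta_2\ \text{ at every step}.
\end{equation}
Then $R(u(T_1))\ge2\mu$ and $|u(T_1)|\ge c_1$.

There is also a constant $C_1$ such that $|\gamma|\le C_1$ at any step, provided the first two conditions in \eqref{eq:steer} hold and the third held at all earlier steps. Indeed, \eqref{eq:neuron} then bounds $w$, hence $z$ and $a$, and hence $b$.

\textit{Step 4: the contradiction.} Take $\delta\le\min(\delta_1,\delta_2)$, and fix $\eta,s>0$ as in Lemma 7. Suppose that the lemma selects our profile. Choose a step $k_1\ge t_*/\eta$. Let $\mathcal S_j$ be the event that the noise of neuron $j$ satisfies the following conditions.
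\begin{itemize}
\item At each step in the period of length $T_1$ starting at step $k_1$, we have $|\gamma1_{|\gamma|\le C_1}+s\xi-\lambda\Phi^{-1}y|\le\delta_2$.
\item In the $i$th unit interval after that period, for $i=0,1,\dots$, we have $s|\xi|\le\delta_1c_1\exp(\mu i)$.
\end{itemize}
At each step, $\xi$ is a standard Gaussian vector independent of the past, while $\gamma$ is determined by the past. The first condition concerns finitely many steps, each with conditional probability bounded below. The probabilities in the second have a positive infinite product. So, conditionally on the past at step $k_1$, the event $\mathcal S_j$ has probability at least some $P_0>0$. This number depends on $\eta$ and $s$, but not on $d$ or $k_1$.

By Lemma 3, with high probability $\sum_j|u_j|^2\le d\Lambda$ on any finite horizon. In particular, at least half the neurons have $|u_j|\le\sqrt{2\Lambda}$ at step $k_1$. For large $d$, the expected fraction of neurons that have this property and satisfy $\mathcal S_j$ is at least $P_0/3$. With probability at least $P_0/6$, the fraction is therefore at least $P_0/6$.

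On a fine run, $\sum_j(|e_j|^2+|e_j'|^2)=O(d(1-\eta\lambda)^{2k})$ at step $k$, and this is summable in $k$. So we can fix $k_1$ large enough that at most $P_0d/12$ neurons ever violate $|e|,|e'|\le\min(\delta_2,\delta_1c_1)$ from step $k_1$ on. At least $P_0d/12$ of the selected neurons remain.

For each of them, induction on the steps shows that $|\gamma|\le C_1$ and that \eqref{eq:steer} holds. Then \eqref{eq:grow} applies in every subsequent unit interval. After $i$ such intervals,
$$\Lambda\ge\frac1d\sum_j|u_j|^2\ge\frac{P_0}{12}\,c_1^2\exp(2\mu i).$$
Fix $i$ large enough that this is false. The run is calm on the corresponding finite interval with high probability, so the inequality holds with probability at least $P_0/6-o(1)$. This is the required contradiction. \hfill$\square$

\subsection{Proof of Proposition 1}

We adapt the encoding of classes by edges from \cite{sukenik}. Let $m=\lceil K/2\rceil$. Since $m\ge5$, we have $\binom m2\ge K$. Choose $Q\in\{0,1\}^{m\times K}$ with distinct columns, each containing two ones. Take $W_0=Q$, $W_1=\dots=W_{L-1}=I_m$ and $W_L=Q^T$, padded with zeros. The logits $Q^TQ$ have margin at least one, and the squared norms of the layers have product $4K^2m^{L-1}$.

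Rescale every layer to the squared norm $Kx$ of the collapsed solution. The penalty is then the same as at DNC, and the margin is at least
$$\alpha_*\Big(\frac{(K-1)K^L}{4K^2m^{L-1}}\Big)^{1/2}.$$
This exceeds $\alpha_*$ for $L\ge4$, because $m<K$ and $4m^3\le(K+1)^3/2<(K-1)K^2$ for $K\ge10$. The CE term is therefore strictly smaller, by an amount independent of $d$. \hfill$\square$

\subsection{Proof of Theorem 3}

We work with the limits from Lemma 1, and $o(1)$ refers to $k\to\infty$. By Lemma 3, $|\Delta_l|^2\le\Lambda$. Also $\|X\|=o(1)$.

Let $P=I_K\otimes(I_n-\frac1n1_n1_n^T)$ and $P'=I_N-\frac1N1_N1_N^T$. Put $v_l=|A_lP|^2$ and $v_l'=|A_lP'|^2$, so that $\omega_{l,k}=v_l/v_l'$. Both are positively weighted sums of squared distances between columns, so applying ReLU does not increase them.

By symmetry, $P\Phi_lP$ is a multiple of $P$, which has rank $N-K$. Hence $\|A_lP\|^2=v_l/(N-K)$. It follows that $v_1\le\Lambda+o(1)$ and
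$$v_{l+1}\le|\Delta_lA_lP|^2+o(1)\le|\Delta_l|^2\,\|A_lP\|^2+o(1)\le\frac{\Lambda v_l}{N-K}+o(1).$$
So $v_l\le\Lambda^l(N-K)^{-(l-1)}+o(1)$. Passing through the remaining $L+1-l$ matrices gives
$$\alpha_k^2\,n(K-1)=|ZP'|^2\le(\Lambda+o(1))^{L+1-l}\,v_l'.$$
Multiplying this by $\omega_{l,k}$ and inserting the bound on $v_l$ proves the theorem. \hfill$\square$

\end{document}
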